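# A SHORT PROOF OF TAGAWA'S MULTIPLIER RULE FOR NONLINEAR PROGRAMMING IN A BANACH SPACE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

This note concerns first order conditions for the problem

$$
\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to } x\in A,\quad g(x)\in B .
$$

Here $X$ and $Y$ are real normed spaces, $A\subset X$, $f:X\to\mathbb R$, $g:X\to Y$, and $B\subset Y$ is a convex cone with non-empty interior.

The main theorem of Tagawa [7, Theorem 3.3] provides Fritz John multipliers at a solution $\bar x$ of (P). It assumes that $X$ and $Y$ are complete, that $B$ is closed, that $A$ has one of two local convexity properties, and that $f$ and $g$ have continuous differentials in the sense of Neustadt which are convex and $B$-convex, respectively.

We prove this theorem by writing down one convex cone in $\mathbb R\times Y$ and showing, by a one-line identity, that it is not dense. Every non-zero continuous linear functional which is non-negative on the cone is a multiplier. The cone is a sum of three sets, which yield the variational inequality, complementary slackness and the sign conditions. The argument needs only derivatives along rays, and it uses neither completeness nor the closedness of $B$.

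The ingredients are classical. The step along a ray is that of Luenberger [4, §9.4]. A single cone is used for finitely many constraints by Yilmaz [9], who follows P. Michel. Adjoining the multiples of $g(\bar x)$ to the constraint cone is familiar from Zowe and Kurcyusz [10]. Our contribution is to combine them so that the other steps of the earlier proofs drop out.

Section 2 fixes the terminology. In Section 3 we prove the multiplier rule (Theorem 3.1) and, for completeness, its companion on sufficiency (Theorem 3.2). Section 4 treats convex programs. In Section 5 we compare the proof with (i) Tagawa's, (ii) the textbook proof and (iii) recent ones.

## 2. Notations and preliminaries.

All cones contain the origin, which is their vertex. We write $\operatorname{co}(S)$, $\overline S$ and $\operatorname{int}S$ for the convex hull, closure and interior of $S$, and we put

$$
\operatorname{cone}(S)=\{\lambda s\mid \lambda\ge0,\ s\in S\},\qquad H=g^{-1}(B).
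$$

DEFINITION 2.1 (Varaiya [8], Tagawa [7]). For $\bar x\in S\subset X$, with $N$ running over the neighborhoods of $\bar x$, let

$$
LC(S,\bar x)=\bigcap_N\overline{\operatorname{cone}\big((S\cap N)-\bar x\big)},\qquad
P(S,\bar x)=\bigcap_N\overline{\operatorname{cone}\big(\operatorname{co}(S\cap N)-\bar x\big)} .
$$

DEFINITION 2.2 (Tagawa [7]). The set $A$ is *locally convex* at $\bar x$ if $A\cap N$ is convex for some convex neighborhood $N$ of $\bar x$. It is *locally relatively convex* with respect to $H$ at $\bar x$ if $\operatorname{co}(A)\cap H\cap N=A\cap H\cap N$ for some neighborhood $N$ of $\bar x$.

DEFINITION 2.3. A mapping $h$ of $X$ into a normed space is *directionally differentiable* at $\bar x$ if

$$
h_{\bar x}(d)=\lim_{t\to0+}\frac{h(\bar x+td)-h(\bar x)}{t}
$$

exists for every $d\in X$. Then $h_{\bar x}(\lambda d)=\lambda h_{\bar x}(d)$ for $\lambda\ge 0$. Differentiability *in the sense of Neustadt* [5] is the stronger requirement that $[h(\bar x+tu)-h(\bar x)]/t\to h_{\bar x}(d)$ as $t\to0+$ and $u\to d$.

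DEFINITION 2.4. A mapping $h:X\to Y$ is *$B$-convex* if

$$
h(\alpha u+(1-\alpha)v)-\alpha h(u)-(1-\alpha)h(v)\in B\qquad(u,v\in X,\ 0\le\alpha\le1).
$$

For a convex cone $Q$ we have $Q+\operatorname{int}Q\subset\operatorname{int}Q$, because the left side is an open subset of $Q$. The only theorem quoted in Section 3 is the following form of the Hahn–Banach theorem.

LEMMA 2.1. *If a convex cone $M$ in a real normed space $Z$ is not dense, then some non-zero $\ell\in Z^*$ is non-negative on $M$.*

PROOF. A point $w$ outside the closed convex set $\overline M$ can be strictly separated from it [2, Theorem V.2.10]: there is $\ell\in Z^*$ with $\ell(w)<\inf_M\ell$. A linear functional bounded below on a cone is non-negative on it. ∎

## 3. Nonlinear programming in a normed space.

The next theorem contains [7, Theorem 3.3].

THEOREM 3.1. *Let $\bar x$ solve* (P), *and suppose that*

(a) *$A$ is locally convex at $\bar x$, or locally relatively convex with respect to $H$ at $\bar x$;*

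(b) *$f$ and $g$ are directionally differentiable at $\bar x$, $f_{\bar x}$ is continuous and convex, and $g_{\bar x}$ is continuous and $B$-convex.*

*Then some non-zero pair $(\eta,y^*)\in\mathbb R\times Y^*$ satisfies*

$$
\eta\ge0,\qquad y^*(y)\le0\quad\text{for all }y\in B, \tag{3.1}
$$

$$
g(\bar x)\in B,\qquad y^*(g(\bar x))=0, \tag{3.2}
$$

$$
\eta f_{\bar x}(d)+y^*(g_{\bar x}(d))\ge0\quad\text{for all }d\in P(A,\bar x). \tag{3.3}
$$

PROOF. Take $N$ from Definition 2.2. Let $C=A\cap N$ in the first case of (a), and $C=\operatorname{co}(A)$ in the second. In both cases $C$ is convex, $A\cap N\subset C$ and $C\cap H\cap N\subset A$. Thus $K=\operatorname{cone}(C-\bar x)$ is a convex cone with $P(A,\bar x)\subset\overline K$. Put

$$
F=(f-f(\bar x),\,g),\qquad D=(f_{\bar x},\,g_{\bar x}),\qquad Q=(-\infty,0]\times B,\qquad z=F(\bar x)\in Q,
$$

and

$$
M=D(K)+\mathbb Rz-Q\ \subset\ \mathbb R\times Y .
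$$

Since $D$ is positively homogeneous, (b) gives $D(d)+D(e)\in D(d+e)-Q$. Hence $M$ is a convex cone.

We claim that $M$ misses the non-empty open set $\operatorname{int}Q=(-\infty,0)\times\operatorname{int}B$. Otherwise $D(d)+sz\in Q+\operatorname{int}Q\subset\operatorname{int}Q$ for some $d\in K$ and $s\in\mathbb R$. For small $t>0$ the point $x=\bar x+td$ lies in $C\cap N$, and

$$
F(x)=(1-st)\,z+t\left[\frac{F(\bar x+td)-z}{t}+sz\right]\in Q+\operatorname{int}Q\subset\operatorname{int}Q, \tag{3.4}
$$

because $1-st>0$ and the bracket tends to $D(d)+sz$. So $f(x)<f(\bar x)$ and $x\in C\cap H\cap N\subset A$, contrary to the optimality of $\bar x$.

By Lemma 2.1, some non-zero functional $(r,y)\mapsto\eta r+y^*(y)$, with $y^*\in Y^*$, is non-negative on $M$. Each of the three summands of $M$ contains $0$, and so each lies in $M$. Non-negativity on $-Q$ is (3.1). Non-negativity on $\mathbb Rz$ gives (3.2), as $z=(0,g(\bar x))$ and $\bar x$ is feasible. Non-negativity on $D(K)$ is the inequality (3.3) for $d\in K$, and it extends by continuity to $\overline K\supset P(A,\bar x)$. ∎

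For completeness we add Tagawa's sufficiency theorem [7, Theorem 3.4]. The argument is his, with the required sequence taken directly from Definition 2.1.

THEOREM 3.2. *Let $f$ and $g$ be differentiable in the sense of Neustadt at $\bar x\in A$, and let* (3.1)–(3.3) *hold with $\eta>0$. Suppose that, for every $x\in A\cap H$,*

(c) *$x-\bar x\in LC(A\cap H,\bar x)$ (the pseudocone condition);*

(d) *$f_{\bar x}(x-\bar x)\ge0$ implies $f(x)\ge f(\bar x)$ (pseudoconvexity).*

*Then $\bar x$ solves* (P).

PROOF. The point $\bar x$ is feasible by (3.2). Let $x\in A\cap H$ with $d=x-\bar x\ne0$. By (c), $d\in P(A,\bar x)$, and there are $x_n\in A\cap H$ and $\lambda_n\ge0$ with

$$
\|x_n-\bar x\|<1/n,\qquad \|\lambda_n(x_n-\bar x)-d\|<1/n .
$$

As $d\neq0$, we have $\lambda_n\to\infty$. Neustadt differentiability, (3.2) and (3.1) therefore give

$$
y^*(g_{\bar x}(d))=\lim_n\lambda_n\,y^*(g(x_n))\le0 .
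$$

Now $f_{\bar x}(d)\ge0$ by (3.3), and $f(x)\ge f(\bar x)$ by (d). ∎

## 4. An application to convex programming.

A continuous convex function $h$ on an open convex set has a continuous sublinear directional derivative at each point $\bar x$, and $h_{\bar x}(x-\bar x)\le h(x)-h(\bar x)$ (see [6, Chapter 1]). Theorem 3.1 therefore applies directly, without the verification of Neustadt differentiability made in [7, Proposition 4.1].

THEOREM 4.1 (cf. [7, Theorem 4.1]). *Let $f,g_1,\dots,g_m$ be continuous convex functions on an open convex subset $E$ of a Banach space, and let $A\subset E$ be convex. Suppose that some $x_0\in A$ satisfies $g_i(x_0)<0$ for all $i$. A point $\bar x$ of the set $\{x\in A\mid g_i(x)\le0 \text{ for all } i\}$ minimizes $f$ on this set if and only if there are $\lambda_i\ge0$ with $\lambda_ig_i(\bar x)=0$ for all $i$ and*

$$
f_{\bar x}(d)+\sum_i\lambda_i\,(g_i)_{\bar x}(d)\ge0\quad\text{for all }d\in P(A,\bar x).
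$$

PROOF. Extend the functions arbitrarily outside $E$, and take $B=(-\infty,0]^m$. For $y^*=(\lambda_1,\dots,\lambda_m)$, conditions (3.1) and (3.2) say that $\eta\ge0$, $\lambda_i\ge0$ and $\lambda_ig_i(\bar x)=0$. Convexity of $A$ gives $A-\bar x\subset P(A,\bar x)$. Hence (3.1)–(3.3) imply

$$
\eta\,(f(x)-f(\bar x))+\sum_i\lambda_ig_i(x)\ge0\quad\text{for all }x\in A. \tag{4.1}
$$

With $\eta=1$ this proves sufficiency. Conversely, at a minimum point Theorem 3.1 supplies a non-zero pair $(\eta,y^*)$. Inequality (4.1) at $x_0$ excludes $\eta=0$, and we divide by $\eta$. ∎

## 5. On earlier proofs and on the hypotheses.

(i) Tagawa [7] begins with an arbitrary direction in $P(A,\bar x)$. He represents it by a triangular array of convex combinations (his Lemma 2.2), places it in $LC(A\cap H,\bar x)$ (Lemmas 2.1 and 3.2), and reaches a contradiction through the tangent cone to the graph of $f$ (Theorem 3.1, Lemma 3.1 and Proposition 3.1). None of these six results, nor any substitute for them, enters our proof of the multiplier rule. The reason is that we pass from $K$ to $\overline K$ only after the multiplier has been found, when only a continuous scalar inequality remains to be extended.

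(ii) The textbook proof [4, §9.4] treats linear differentials without a set constraint. It separates two convex sets, identifies the separating constant, derives the signs of the multipliers, and obtains complementary slackness from two opposite inequalities. In Section 3 there is no constant to identify, and each condition is the restriction of $\ell\ge0$ to a summand of $M$.

(iii) For finitely many inequalities on an open set, Yilmaz [9, Theorem 2.1] and Bachir and Lyu [1, Theorems 1 and 2] first delete the inactive constraints by a semicontinuity assumption. They treat separately the case in which no constraint is active, and [1] also uses four lemmas and a generalized Farkas lemma. The summand $\mathbb Rz$ replaces both the deletion and the case distinction, and it makes sense for every cone $B$. The elementary proof of Haeser and Santos [3] for conic constraints rests on penalization and Weierstrass' theorem, and so on compactness that (P) does not provide.

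We close with two examples concerning the hypotheses. In both, $X=\mathbb R^2$, $Y=\mathbb R$, $B=(-\infty,0]$ and $\bar x=0$.

EXAMPLE 1. Hypothesis (b) is strictly weaker than its counterpart in [7]. Let $A=X$, $g(x)=-x_2$ and $f(x)=x_2+\chi(x)$, where $\chi$ equals $1$ on $\{x_2=x_1^2,\ x_1\ne0\}$ and $0$ elsewhere. The origin solves (P). Each ray from the origin contains at most one point where $\chi=1$, so $f_{\bar x}(d)=d_2$ and Theorem 3.1 applies. However, $f(t\,(1,t))/t\to\infty$ as $t\to0+$, so $f$ is not differentiable at the origin in the sense of Neustadt.

EXAMPLE 2. Hypothesis (a) cannot be dropped (cf. [7, Section 5]). Let $f(x)=x_1$, $g(x)=x_2$ and $A=\{x_1\ge0\}\cup\{x_2>0\}$. The feasible set is $\{x_1\ge0,\ x_2\le0\}$, so the origin solves (P). Here $P(A,0)=\mathbb R^2$, and (3.3) forces $\eta=0$ and $y^*=0$.

## References

[1] M. BACHIR and R. LYU, *Multiplier rules for Dini-derivatives in a topological vector space*, arXiv:2305.06765 (2023).

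[2] N. DUNFORD and J. T. SCHWARTZ, *Linear Operators, Part I*, Interscience, New York, 1958.

[3] G. HAESER and D. O. SANTOS, *On the existence of Lagrange multipliers in nonlinear conic programming*, preprint, Optimization Online (2026).

[4] D. G. LUENBERGER, *Optimization by Vector Space Methods*, Wiley, New York, 1969.

[5] L. W. NEUSTADT, *An abstract variational theory with applications to a broad class of optimization problems. I. General theory*, SIAM J. Control, 4 (1966), 505–527.

[6] R. R. PHELPS, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math. 1364, Springer, Berlin, 1993.

[7] S. TAGAWA, *On a class of nonlinear programming in a Banach space*, Bull. Math. Statist., 16 (1974), 95–114.

[8] P. VARAIYA, *Nonlinear programming in Banach space*, SIAM J. Appl. Math., 15 (1967), 284–293.

[9] H. YILMAZ, *A generalization of multiplier rules for infinite-dimensional optimization problems*, arXiv:2001.07480 (2020).

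[10] J. ZOWE and S. KURCYUSZ, *Regularity and stability for the mathematical programming problem in Banach spaces*, Appl. Math. Optim., 5 (1979), 49–62.
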